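# Fair Incentives for Early Arrival without Symmetry Axioms in Solvable 0-1 Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In an online cooperative game, value is divided as the players arrive. Call a mechanism admissible if it never takes back a share, never rewards a delay, and pays Shapley values on average. For solvable 0-1 monotone games, Ge, Zhang and Zhao proved that their Egalitarian Value-Sharing mechanism (EVS) minimizes the expected squared distance to the Shapley value among admissible mechanisms obeying two further axioms: anonymity and monotonicity on symmetric players. We remove both axioms for the same games.

Without anonymity, EVS is still exactly optimal. It is the unique optimum, and it also minimizes the distance in the worst order. With both axioms removed, no mechanism is optimal on all games, but EVS is always within a factor $13/9$ of the optimum. If every order has either one or at least $k$ critical players, the worst-case ratio of EVS is $1+\Theta(1/k)$ as $k$ grows. On these games a new mechanism, Rebate Value-Sharing, achieves $1+O(\log k/k^2)$. For the part of the distance that depends on the mechanism, this rate is best possible up to the factor $\log k$.

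## Introduction

Collaborations often grow one member at a time, and their proceeds are paid out before anyone knows who else will join. Ge et al. (2024) modelled this as an online cooperative game with three requirements: shares never decrease, nobody gains by waiting, and a uniformly random order pays each player her Shapley value in expectation. We call a mechanism meeting these requirements *admissible*. They also identified the 0-1 monotone games on which the requirements are compatible, the *solvable* games.

Fairness on average says little about the order that actually occurs. Ge, Zhang and Zhao (2026) therefore introduced the *Shapley distance*, the squared distance between the realized shares and the Shapley value. Their main theorem says that the Egalitarian Value-Sharing mechanism (EVS) minimizes its expectation on every solvable game. The comparison is restricted to admissible mechanisms that are anonymous and *monotone on symmetric players* (MOS).

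Neither axiom is among the original requirements. This raises a question: *how close to the Shapley value can an arbitrary admissible mechanism stay?*

The difficulty is that MOS bounds the share of the player who completes the coalition in each single order, while admissibility bounds it only on average. We reveal the order backwards and derive one inequality at every step. These inequalities limit how far EVS can be improved, and they indicate how to improve it.

Our contributions, all for solvable 0-1 monotone games, are as follows. A game is *$k$-wide* if every order has either one or at least $k$ critical players, so every game is 2-wide.

- We remove anonymity from the theorem of Ge, Zhang and Zhao. Among admissible MOS mechanisms, EVS uniquely minimizes the expected distance and minimizes the worst-order value of every convex loss.
- We also remove MOS. EVS is within a factor $13/9$ of every admissible mechanism, and its worst-case ratio on $k$-wide games is $1+\Theta(1/k)$ for large $k$.
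- We design *Rebate Value-Sharing* (RVS), an admissible anonymous mechanism with ratio $1+O(\log k/k^2)$ on $k$-wide games. The same bound holds for the mechanism-dependent part of the distance, for which every admissible mechanism has worst-case ratio $1+\Omega(1/k^2)$.

**Preliminaries** recalls the model and EVS. **Fairness without Symmetry Axioms** isolates the quantity to be minimized. **The Mechanism with Rebates** defines RVS and states the theorems, which are established in **The Proofs**.

### Related Work

**Incentives for Early Arrival.** The closest work is Ge, Zhang and Zhao (2026), from which we take the Shapley distance, MOS, the minimal critical prefix and EVS. Zhang et al. (2025) treat cost sharing, Aziz, Guo and Sun (2025) study participation incentives, and Zhao (2025) discusses applications. Lim (2026) selects payments closest to marginal-contribution payments, subject to entry incentives that hold in expectation. Both the objective and the incentive constraint there differ from ours.

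**Redistribution Mechanisms.** RVS borrows an idea from the redistribution of VCG payments: a player's rebate is computed from order statistics of the other players, so she cannot influence it (Bailey 1997; Cavallo 2006). Rebates with terms of alternating sign appear in Guo and Conitzer (2009) and Moulin (2009). Here arrival positions play the role of bids, and the budget must balance exactly.

## Preliminaries

### The Model

A *game* is a monotone function $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$. To avoid trivialities, let $v(N)=1$. A coalition $S$ is *winning* if $v(S)=1$. Its *critical players* and their number are
$$C(S)=\{j\in S: v(S\setminus\{j\})=0\},\qquad m(S)=|C(S)|.$$

For an arrival order $\pi$, let $S(\pi)$ be its shortest winning prefix. The last player $e(\pi)$ of this prefix is the *marginal player*. Put $C(\pi)=C(S(\pi))$ and $m(\pi)=|C(\pi)|$, so that $e(\pi)\in C(\pi)$. We write $\pi^j$ for $\pi$ with player $j$ moved to the front. Expectations refer to a uniformly random order, and the Shapley value (Shapley 1953) is $\mathrm{SV}_j=\Pr[e(\pi)=j]$.

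**Definition 1 (Solvability).** A game is *solvable* if, for every winning $S$, $C(S)=\{i\}$ implies $v(\{i\})=1$.

Subgames $v_{|S}$ of a solvable game are solvable. A *mechanism* $\mathcal M$ assigns to each game and order nonnegative shares $\phi^{\mathcal M}(v,\pi)$ with sum $v(N)$. After a prefix $S$ has arrived, the shares are those assigned to $(v_{|S},\pi_{|S})$. We omit $v$ when it is clear.

**Definition 2 (Admissibility).** A mechanism is *admissible* if it has the following properties on every solvable game.

- **OIR** (online individual rationality): no share decreases when a player arrives.
- **I4EA** (incentives for early arrival): a player's share does not increase when she arrives later and the others keep their order.
- **SF** (Shapley fairness): $\mathbb E[\phi(\pi)]=\mathrm{SV}$.

A mechanism is *anonymous* if it commutes with renaming the players. It is *MOS* if, in every solvable game, the earlier of two symmetric players receives at least as much as the later one. Its *expected Shapley distance* is
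$$\mathrm{ESD}^{\mathcal M}(v)=\mathbb E\|\phi^{\mathcal M}(\pi)-\mathrm{SV}\|^2 .$$

Two consequences of monotonicity are used throughout.

**Observation 1.** If $T\subseteq S$ are winning, then $C(S)\subseteq C(T)$.

**Observation 2.** Every permutation of $C(S)$ leaves $v_{|S}$ unchanged.

### The Early Solutions

Let $i=e(\pi)$ and $m=m(\pi)$. The set $S(\pi^i)\subseteq S(\pi)$ is the *minimal critical prefix*. If $m=1$, EVS pays everything to $i$. Otherwise it pays her $1/m(\pi^i)$ and divides the rest equally among the other critical players. Her *shortfall* from an equal share is
$$D(\pi)=\frac1m-\frac1{m(\pi^i)}\ge0 .$$

Ge, Zhang and Zhao (2026, Theorems 2 and 4) proved that EVS is admissible and MOS, and that $\mathrm{ESD}^{\mathrm{EVS}}(v)\le \mathrm{ESD}^{\mathcal M}(v)$ for every solvable $v$ and every admissible, anonymous, MOS mechanism $\mathcal M$.

## Fairness without Symmetry Axioms

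Let $u(\pi)$ divide the value equally among $C(\pi)$. This rule generally violates I4EA, but it is a useful reference point.

**Definition 3 (Excess).** The *excess distance* of $\mathcal M$ is $\mathrm{XD}^{\mathcal M}(v)=\mathbb E\|\phi^{\mathcal M}(\pi)-u(\pi)\|^2$.

**Proposition 1.** *Let $v$ be solvable and $\mathcal M$ admissible. The shares are final once $S(\pi)$ has arrived, and they vanish outside $C(\pi)$. Moreover, $\mathbb E[\phi^{\mathcal M}(\pi)\mid S(\pi)]=u(\pi)$, and*
$$\mathrm{ESD}^{\mathcal M}(v)=\mathbb E\|u(\pi)-\mathrm{SV}\|^2+\mathrm{XD}^{\mathcal M}(v).$$

The first assertion is Theorem 1 of Ge, Zhang and Zhao. The decomposition shows that only the excess depends on the mechanism. An approximation guarantee for XD therefore implies the same guarantee for ESD.

The following example shows how EVS can be improved when the symmetry axioms are dropped.

**Example 1.** Let the minimal winning coalitions be $ABLx$, $ABLy$ and $ABz$. Put $T=\{A,B,L,x,y\}$ and $\varepsilon=1/100$, and modify EVS as follows.

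- In the 36 orders with $S(\pi)=T$ and $D=0$, player $L$ pays $\varepsilon$ to each of $A$ and $B$.
- In the 24 orders with $S(\pi)=T$, $D>0$ and $A$ or $B$ marginal, the other of these two pays $3\varepsilon$ to $L$.
- In the 24 orders with $S(\pi)=N$ and minimal critical prefix $T$, the marginal player receives $\varepsilon$ from the other critical player.

Each player's transfers cancel for each value of $S(\pi)$. No delay becomes profitable, since $3/8-3\varepsilon\ge1/3+\varepsilon$ and $2/3-\varepsilon\ge1/2$. Thus SF, OIR and I4EA hold on this game and its subgames, while ESD changes by $(696\varepsilon^2-16\varepsilon)/720<0$.

## The Mechanism with Rebates

Under EVS, the other critical players collect the marginal player's shortfall, and what they collect depends on their positions. RVS turns part of this gain into a rebate that a player can keep when she becomes marginal herself. This reduces her own shortfall. A small charge finances the rebates.

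Suppose $m=m(\pi)\ge5$. We move marginal players to the front repeatedly, setting
$$\pi_1=\pi,\quad e_r=e(\pi_r),\quad \pi_{r+1}=(\pi_r)^{e_r},\quad S_r=S(\pi_r),\quad D_r=\frac1m-\frac1{m(\pi_r)} .$$
Thus $0\le D=D_2\le D_3\le D_4\le1/m$.

Rebates add variance, so we offer them only when a shortfall is not too unlikely.

**Definition 4 (Freshness).** Fix an order and a winning set $T$ with $m(T)\ge5$. The *deletion chain* $T=T_0\supset T_1\supset\cdots$ repeatedly deletes the latest non-critical player of the current set, until a minimal winning set remains. Put
$$t_n=|T_n|,\quad m_n=m(T_n),\quad q_n=\frac{m_n-1}{t_n-1},\quad w_n=\prod_{a<n}(1-q_a).$$
The set $T$ is *fresh* if some $n$ has $m_n>m_0$ and the first such $n$ satisfies $w_n\ge m_0^{-3}$. Otherwise $T$ is *stale*.

Freshness depends only on $v_{|T}$ and the order of $T\setminus C(T)$. A *phase* of the chain is a maximal run of sets with the same critical players. Within a phase, every set after a fresh one is fresh.

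The chain of $S(\pi)$ begins by deleting $S(\pi)\setminus S_2$, so it passes through $S_2$. Let $U(\pi)$ be the first set in the phase of $S_2$. Define the *charge* and the *rebate* by
$$\gamma(\pi)=\frac{2D_3(\pi)}{(m-1)^2},\qquad 
R(\pi)=\begin{cases}\dfrac{D(\pi)}{m-1}-\gamma(\pi)&\text{if }S(\pi)\text{ is fresh},\\[2mm] 0&\text{otherwise.}\end{cases}$$

**Mechanism 1: Rebate Value-Sharing (RVS).** When the marginal player $i$ arrives, let $m=m(\pi)$ and pay the critical players as follows.

1. If $m=1$, pay 1 to $i$.
2. If $2\le m\le4$, pay $i$ the amount $1/m$ if $D=0$ and nothing otherwise. Divide the rest equally among the other critical players.
3. If $m\ge5$:
   - Pay $i$ the amount $1/m(\pi^i)+R(\pi^i)$ if $U(\pi)$ is fresh, and $1/m(\pi^i)+\min\{R(\pi^i),0\}$ otherwise.
   - Pay each other critical player $j$ the amount
   $$\frac1m+\max\Big\{\frac{D(\pi)}{m-1}-\gamma(\pi^j),\;R(\pi^j)\Big\}.$$
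   - Give the remainder to the first critical player.

RVS runs in polynomial time given an oracle for $v$, and it uses only the players who have arrived.

### Properties

We first remove anonymity. A vector $x$ *majorizes* a vector $y$ with the same sum if, for every $r$, the $r$ largest entries of $x$ sum to at least as much as those of $y$.

**Theorem 1.** *Let $v$ be solvable, $\mathcal M$ admissible, and $F:\mathbb R^N\to\mathbb R$ convex.*

*(a) If $\mathcal M$ is MOS, then $\phi^{\mathcal M}(\pi)$ majorizes $\phi^{\mathrm{EVS}}(\pi)$ in every order, and*
$$\mathrm{ESD}^{\mathcal M}(v)\ge \mathrm{ESD}^{\mathrm{EVS}}(v)+\mathbb E\|\phi^{\mathcal M}-\phi^{\mathrm{EVS}}\|^2 .$$

*(b) If $\mathcal M$ is MOS or anonymous, then $\max_\pi F(\phi^{\mathrm{EVS}}(\pi))\le\max_\pi F(\phi^{\mathcal M}(\pi))$.*

*(c) If $\mathcal M$ is both, then $\mathbb E F(\phi^{\mathrm{EVS}})\le\mathbb E F(\phi^{\mathcal M})$.*

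Each of (a) and (c) implies the main theorem of Ge, Zhang and Zhao. The next two theorems assume neither symmetry axiom.

**Theorem 2.** *Let $v$ be solvable and $k$-wide, with $k\ge2$, and let $\mathcal M$ be admissible. Then $\mathrm{XD}^{\mathrm{EVS}}(v)\le\rho_k\,\mathrm{XD}^{\mathcal M}(v)$, where*
$$\rho_k=1+\frac{2k}{(k+1)(k+2)}+\frac1{(k+1)^2}\le\min\Big\{\frac{13}9,\;1+\frac2{k+2}\Big\}.$$
*The same bound holds for ESD.*

**Theorem 3.** *RVS is admissible and anonymous. For every solvable $k$-wide $v$, with $k\ge2$, and every admissible $\mathcal M$,*
$$\mathrm{XD}^{\mathrm{RVS}}(v)\le\Big(1+O\Big(\frac{\ln k}{k^2}\Big)\Big)\mathrm{XD}^{\mathcal M}(v),$$
*with an absolute implied constant. The same bound holds for ESD.*

The proofs use the axioms for $\mathcal M$ only on $v$ and its subgames, so the competitor may be tailored to $v$. We also give lower bounds.

**Theorem 4.** *There is a constant $c>0$ such that the following hold for all sufficiently large $k$.*

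*(a) Some solvable $k$-wide game has $\mathrm{ESD}^{\mathrm{EVS}}>(1+c/k)\,\mathrm{ESD}^{\mathrm{RVS}}$.*

*(b) For every admissible $\mathcal M$, there are a solvable $k$-wide game and an admissible $\mathcal M'$ with $\mathrm{XD}^{\mathcal M}>(1+c/k^2)\,\mathrm{XD}^{\mathcal M'}$.*

By (a), the exact optimality of EVS needs MOS, even among anonymous mechanisms. By (b), no admissible mechanism minimizes ESD on all solvable games.

We do not claim that $13/9$ is tight, and the factor $\ln k$ between Theorems 3 and 4(b) remains open. The guarantee for RVS improves on that for EVS only for large $k$.

## The Proofs

Unless stated otherwise, implied constants are absolute.

### Sharing among Critical Players

*Proof of Proposition 1.* The shares sum to 1 from the arrival of $S(\pi)$ onwards, so OIR freezes them.

For a winning $S$, let $a_j(S)$ be the sum of $\phi_j(\sigma)-\mathbf 1\{e(\sigma)=j\}$ over the orders $\sigma$ of $S$ with $S(\sigma)=S$. For every winning $W$, SF on $v_{|W}$ gives
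$$\sum_{S\subseteq W\text{ winning}}(|W|-|S|)!\,a_j(S)=0 .$$
By induction, every $a_j(S)$ is zero. Given $S(\pi)=S$, the marginal player is uniform in $C(S)$, so the conditional mean of $\phi$ is $u$. Nonnegativity forces the shares outside $C(S)$ to vanish. Finally, $u$ is a function of $S(\pi)$, so the cross term in $\|(\phi-u)+(u-\mathrm{SV})\|^2$ has mean zero. ∎

Orders with $m(\pi)=1$ contribute no excess, and all admissible mechanisms agree on them. For the other orders, write
$$i=e(\pi),\qquad \kappa=\frac m{m-1},\qquad \delta^{\mathcal M}=\phi^{\mathcal M}-\phi^{\mathrm{EVS}}.$$
The vector $\phi^{\mathrm{EVS}}-u$ equals $-D$ at $i$ and $D/(m-1)$ at the other critical players. The entries of $\delta^{\mathcal M}$ sum to zero. Hence
$$\|\phi^{\mathcal M}-u\|^2=\kappa D^2-2\kappa D\,\delta_i^{\mathcal M}+\|\delta^{\mathcal M}\|^2. \tag{1}$$

### EVS Is Optimal without Anonymity

We use Rado's theorem: if $x$ majorizes $y$, then $y$ is a convex combination of rearrangements of $x$ (see Marshall, Olkin and Arnold 2011).

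*Proof of Theorem 1.* Fix $\pi$ with $m\ge2$. Let $S=S(\pi)$, $T=S(\pi^i)$, $b=1/m(T)$ and $y=\phi^{\mathrm{EVS}}(\pi)$. Any share vector on $C(S)$ with an entry at most $b$ majorizes $y$, because for $r<m$ its $r$ largest entries sum to at least $r(1-b)/(m-1)$.

(a) Move $i$ directly behind $T\setminus\{i\}$. She is then the last of $m(T)$ symmetric players in $v_{|T}$, so MOS gives her at most $b$. By I4EA, $\phi^{\mathcal M}_i(\pi)\le b$. (This step is the content of Theorem 3 of Ge, Zhang and Zhao.) Majorization follows. Also $\delta_i^{\mathcal M}\le0$, so (1) and Proposition 1 give the inequality.

(b) It suffices to show that $y$ lies in the convex hull of the share vectors of $\mathcal M$.

Suppose $\mathcal M$ is MOS, and let $g\in\mathbb R^N$. Permute $C(S)$ among its positions so that $g$ is nonincreasing along their arrivals, and call the new order $\pi'$. By Observation 2, $y'=\phi^{\mathrm{EVS}}(\pi')$ is a rearrangement of $y$. Both $y'$ and $x=\phi^{\mathcal M}(\pi')$ are nonincreasing along the critical players. Summation by parts and (a) give $g\cdot x\ge g\cdot y'\ge g\cdot y$. So no hyperplane separates $y$ from the hull.

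Suppose instead that $\mathcal M$ is anonymous. By I4EA and SF on $v_{|T}$, the average share of $i$ when she is last is at most $\mathrm{SV}_i(v_{|T})$. This is at most $b$ by Observation 2. Choose an order of $T$ ending with $i$ in which she gets at most $b$, append $S\setminus T$, and delay $i$ to the end of $S$. The resulting share vector majorizes $y$. By anonymity, all its rearrangements on $C(S)$ occur, and Rado's theorem applies.

(c) Group the orders into orbits under permutations of their critical players. On one orbit, the two share vectors are distributed as $Px$ and $Py$, where $P$ is a uniform permutation of these players and $x$ majorizes $y$. Write $y=\sum_Q\lambda_QQx$ as a convex combination. Then $\mathbb EF(Py)\le\sum_Q\lambda_Q\mathbb EF(PQx)=\mathbb EF(Px)$. ∎

### EVS Is Nearly Optimal without MOS

Condition on $S(\pi)=S$ and $e(\pi)=i$, where $m=m(S)\ge2$. The order of $S\setminus\{i\}$ is uniform. We reveal it by the following *scan*.

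Start with $T=S$ and reveal the latest player $x$ of $T\setminus\{i\}$. If $x\notin C(T)$, delete her from $T$ and repeat. If $x\in C(T)$, stop. The scan stops at $T=S(\pi^i)$. A *history* is a sequence of deletions, and given a history the order of $T\setminus\{i\}$ is still uniform.

**Lemma 1.** *Let $\mathcal M$ be admissible. Fix a history that reaches $T$, and put $\mu=m(T)$. Let $f$ be the expected share of $i$ given this history, and let $\beta$ be her expected share given also that the scan stops at $T$. Then*
$$f+(\mu-1)\beta\le1 .$$

*Proof.* For $x\in C(T)$, let $a_x$ be the average share of $i$ over the orders of $T$ ending with $x$. Proposition 1 gives $\sum_{x\in C(T)}a_x=1$.

Moving $i$ directly behind $T\setminus\{i\}$ produces a uniform order of $T$ ending with $i$. So $f\le a_i$ by I4EA. If the scan stops by revealing $x$, move $i$ to a uniform position before $x$. This produces a uniform order of $T$ ending with $x$, so her expected share before the move is at most $a_x$. The $\mu-1$ choices of $x$ are equally likely, and adding the bounds proves the lemma. ∎

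*Proof of Theorem 2.* The event $D>0$ is partitioned by the histories that have just reached, for the first time, a set with more than $m$ critical players. Condition on one of them. Below, $\|\cdot\|_2$ and $\operatorname{sd}$ denote the conditional $L^2$ norm and standard deviation.

Record the stopping step of the scan only as "stop". The conditional expectations of $\phi_i^{\mathcal M}$ along the recorded scan form a martingale. Let $\beta$ be its final value and $f$ its value just before the stopping step. Martingale increments are orthogonal, and $\beta-f$ is one of them on each path. Hence $\mathbb E(\beta-f)^2\le\operatorname{Var}\beta$.

Put $\Delta=1/m-\beta$ and $\mu=m(\pi^i)\ge m+1$. Lemma 1 gives
$$D-\Delta=\beta-\frac1\mu\le\frac{\beta-f}{\mu}\le\frac{|\beta-f|}{m+1}.$$
Multiply by $D$, take expectations, and apply Cauchy–Schwarz:
$$\|D\|_2^2\le \mathbb ED\,\mathbb E\Delta+\Big(\operatorname{sd}D+\frac{\|D\|_2}{m+1}\Big)\operatorname{sd}\Delta
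\le\|\Delta\|_2\sqrt{(\mathbb ED)^2+\Big(\operatorname{sd}D+\frac{\|D\|_2}{m+1}\Big)^2}. \tag{2}$$

We bound $\operatorname{sd}D$ as in Kantorovich's inequality. The variable $D$ lies between $a=1/(m(m+1))$ and $b=1/m$. From $(D-a)(b-D)\ge0$ we get
$$(a+b)\,\mathbb ED\ge\|D\|_2^2+ab\ge2\sqrt{ab}\,\|D\|_2 .$$
Therefore $\operatorname{sd}D\le\frac{b-a}{b+a}\|D\|_2=\frac m{m+2}\|D\|_2$. Substituting in (2) yields $\|D\|_2^2\le\rho_m\|\Delta\|_2^2$.

By Jensen's inequality, $\mathbb E\Delta^2\le\mathbb E(1/m-\phi_i^{\mathcal M})^2$. Since $\phi^{\mathcal M}-u$ has $m$ possibly nonzero entries and they sum to zero, $\kappa(1/m-\phi_i^{\mathcal M})^2\le\|\phi^{\mathcal M}-u\|^2$. Averaging over the histories gives, conditionally on $S$ and $i$,
$$\kappa\,\mathbb ED^2\le\rho_m\,\mathbb E\|\phi^{\mathcal M}-u\|^2. \tag{3}$$
The sequence $\rho_m$ decreases from $\rho_2=13/9$, so averaging over $S$ and $i$ proves the claim. The bound $\rho_k\le1+2/(k+2)$ reduces to $k+2\le2(k+1)$. ∎

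### RVS Is SF, OIR and I4EA

**Lemma 2.** *Let $m(\pi)\ge5$ and $j\in C(\pi)\setminus\{e_1\}$. Then $S(\pi^j)=S(\pi)$ and*
$$\big(D_2(\pi^j),D_3(\pi^j)\big)=\begin{cases}(D_3,D_4)&\text{if }j=e_2,\\ (D_2,D_4)&\text{if }j=e_3,\\ (D_2,D_3)&\text{otherwise.}\end{cases}$$
*Moving the first critical player earlier changes no share of RVS.*

*Proof.* For $r\le4$, the set $S_r$ consists of $e_1,\dots,e_{r-1}$ and the shortest prefix of $\pi$ that completes them to a winning set. This prefix is nonempty because $S_r\supseteq C(\pi)$, and it ends with $e_r$. In particular, each $e_{r+1}$ with $r\le 3$ precedes $e_r$.

A critical player $j$ is therefore either one of $e_1,\dots,e_r$ or precedes $e_r$. In the second case, moving her earlier changes none of the pairs $(e_s,S_s)$ with $s\le r$. If $j=e_s$, then for $s\le r\le3$ the orders $(\pi^j)_r$ and $\pi_{r+1}$ differ only in the arrangement of their first $r$ players. These players form a losing set, so the two orders have the same marginal player and the same shortest winning prefix. This gives the formula.

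As $m\ge5$, the first critical player precedes $e_4$. Moving her earlier preserves the four pairs, the deletion chain of $S(\pi)$, and the identity of the first critical player. These data determine all shares. ∎

*Proof of Theorem 3, admissibility.*

**Feasibility.** Only $m\ge5$ needs attention. A charge computed with $\mu\ge 5$ critical players is at most $2/(\mu(\mu-1)^2)<1/\mu$. So the payments before the remainder are nonnegative.

Let $\mu=m(\pi^i)$ and write the share of $i$ as $1/\mu+b$. Then
$$b\le\frac{D_3-D}{\mu-1}\le\frac{D_3}{m-1}.$$
Let $\Sigma$ be the sum of the $m-1$ maxima in step 3. The remainder is $D-b-\Sigma$. By Lemma 2, $\gamma(\pi^j)\ge\gamma(\pi)$ and $D(\pi^j)\ge D$ for each other critical player $j$.

- If $S(\pi)$ is fresh, each maximum equals $R(\pi^j)$. Only $j=e_2$ can have $D(\pi^j)>D$. Hence $\Sigma\le D+\frac{D_3}{m-1}-\frac{2D_3}{m-1}\le D-b$.
- If $S(\pi)$ is stale, then $\Sigma\le\max\{D-\frac{2D_3}{m-1},0\}$, so it suffices to show $b\le D$. If $D=0$, then $U(\pi)=S(\pi)$ is stale and $b\le0$. If $D>0$, then $b\le\frac1{\mu(\mu-1)}\le D$.

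**OIR and SF.** The value is paid once, so OIR holds. The rule does not use names. By Observation 2, given $S(\pi)$, each critical player expects $1/m$. This is also her probability of being marginal, which proves SF.

**I4EA.** Fix a player $j$ and the order of the others. The order $\sigma=\pi^j$ does not depend on her position. By Observation 1, the positions at which she is critical form an initial segment, and elsewhere she gets 0. We consider only this segment.

If $v(\{j\})=1$, she gets 1 throughout it. Otherwise let $x=e(\sigma)\ne j$ and $\mu=m(\sigma)\ge2$. Put $g=1/\mu+R(\sigma)$, reading $R(\sigma)$ as 0 when $\mu\le4$.

Suppose $j$ precedes $x$. Then $S(\pi)=S(\sigma)$ and $x$ is marginal. The set $S(\pi^x)$ contains $j$ and can only shrink when $j$ moves earlier. So $D(\pi)$ does not increase as she delays. For $\mu\le4$, her share is $1/(\mu-1)$ while $D>0$ and $1/\mu$ afterwards. For $\mu\ge5$, her payment before the remainder is nonincreasing and at least $g$. By Lemma 2, the remainder is constant while she is the first critical player, and afterwards she does not receive it. In both cases her share is nonincreasing and at least $g$.

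Suppose $j$ follows $x$. Then she is marginal and $\pi_2=\sigma$. As she delays, $m(\pi)$ does not increase, and solvability keeps it at least 2. While $m(\pi)\ge5$, the set $U(\pi)$ grows until the critical set first shrinks and is constant afterwards. Once stale, it stays stale. Her share therefore takes the values $g$, $\min\{g,1/\mu\}$ and $0$ in this order, possibly skipping some. This proves I4EA. ∎

### RVS Nearly Minimizes Expected SD

Throughout this subsection, condition on $S(\pi)=S$ and $e(\pi)=i$, with $m=m(S)\ge5$. By (1), a mechanism can improve on EVS only through $\mathbb E[D\delta_i]$. We bound this term for every admissible mechanism and then show that RVS almost attains the bound.

For a winning $T\subseteq S$, let $\bar D(T)$ be the average shortfall over all orders whose shortest winning prefix is $T$. By Observation 2, fixing the marginal player does not change this average. Put
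$$Z=\frac{\bar D(S_2)}{m(S_2)-1},\qquad G=\mathbb E[DZ].$$

**Lemma 3.** *Every admissible $\mathcal M$ satisfies $\mathbb E[D\delta_i^{\mathcal M}]\le G$.*

*Proof.* We show that $\mathbb E[\delta_i^{\mathcal M}\mid h]\le\mathbb E[Z\mid h]$ for every history $h$, by induction on the size of the set $T$ it reaches. This is clear if the left side is nonpositive. Otherwise, in the notation of Lemma 1,
$$f>\mathbb E[\phi_i^{\mathrm{EVS}}\mid h]=\frac1\mu-\bar D(T),\qquad\text{so}\qquad\beta-\frac1\mu\le\frac{1/\mu-f}{\mu-1}\le\frac{\bar D(T)}{\mu-1}.$$
This is the required inequality on the event that the scan stops at $T$. Induction covers the other continuations.

Finally, $D$ is the sum of the decreases of $1/m(T)$ along the scan. It is thus a nonnegative linear combination of indicators of histories, and the lemma follows. ∎

Let $(T_n)$ be the deletion chain of $S$, with the notation of Definition 4, and put $d_n=1/m-1/m_n$.

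**Lemma 4.** *The chain is distributed as if each step deleted a uniform non-critical player. Given the chain, $S_r=T_{\nu_r}$ for $r\le4$, where $\nu_1=0$ and the indices evolve as follows. To obtain $\nu_{r+1}$, start at $n=\nu_r$, stop with probability $(m_n-r)/(t_n-r)$, and otherwise advance to $n+1$ and repeat.*

*Proof.* Extend the scan: when a critical player is revealed, keep her and continue with the latest unrevealed player, until all players are revealed. Kept players remain critical by Observation 1. So the deletions produce the deletion chain. Counting $i$ as the first kept player, the $r$th is $e_r$, and she is kept at the set $S_r$.

With $r$ players kept and current set $T_n$, the next player is kept with probability $(m_n-r)/(t_n-r)$. Otherwise a uniform non-critical player is deleted. The probability of a complete record is therefore a product of factors $1/(t_n-m_n)$, one for each deletion, times the stated stopping and advancing probabilities. For a fixed chain, the latter products sum to 1. Both assertions follow. ∎

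In particular, given the chain, $\Pr[\nu_2\ge n]=w_n$ and $\Pr[\nu_2=n]=p_n:=w_nq_n$. Let $A$ be the event that $D>0$ or $S_2$ is fresh.

**Lemma 5.** *For $r=3,4$, we have $\mathbb E[D_r^2\mathbf 1_A]=O\big((\ln m)^{r-2}\big)\,\mathbb ED^2$.*

*Proof.* Condition on the chain. If $A$ is nonempty, it equals $\{\nu_2\ge a_0\}$, where $a_0$ is the first index at which $T_{a_0}$ is fresh or $m_{a_0}>m$. Conditioning on $A$ restarts the walk of Lemma 4 at $a_0$, and $D=0$ outside $A$. So we may renumber the chain from $a_0$, keeping $m$ and the values $d_n$, and assume that $A$ is certain. Then $\Pr[D>0]\ge m^{-3}$, whence
$$\mathbb ED^2\ge m^{-3}\big(m(m+1)\big)^{-2}\ge m^{-7}/2 .$$

Let $H_b=\sum_{n<b}q_n$. Since $t_n\ge m_n\ge5$, the stopping probabilities in the three stages lie in $[q_n/2,q_n]$. Each stage thus increases $H$ by $10\ln m$ or more with probability at most $m^{-5}$. As $D_r\le1/m$, the event $H_{\nu_r}\ge30\ln m$ contributes at most $3m^{-7}\le6\,\mathbb ED^2$.

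Each advancing probability is at most
$$(1-q_n)\frac{t_n-1}{t_n-3}\le(1-q_n)\,e^{4q_n/(m-1)}.$$
For $H_b<30\ln m$, summing over the $r-2$ earlier stops gives
$$\Pr[\nu_r=b]\le p_b\,e^{4H_b/(m-1)}(H_b+1)^{r-2}=O\big((\ln m)^{r-2}\big)\,p_b .$$
Multiply by $d_b^2$ and sum over $b$. ∎

**Lemma 6.** *With $\delta=\delta^{\mathrm{RVS}}$, both $\mathbb E\|\delta\|^2$ and $G-\mathbb E[D\delta_i]$ are at most $O(\ln m/m^2)\,\mathbb ED^2$.*

*Proof.* Outside $A$, we have $D=0$ and both $S_2$ and $S$ are stale, so $\delta=0$. In general,
$$|\delta_i|\le \frac{D_3}{m-1}+\frac{2D_4}{(m-1)^2}.$$
Before the remainder is paid, each other critical player $j$ has
$$-\gamma(\pi^j)\le\delta_j\le\frac{D(\pi^j)-D}{m-1}.$$
The remainder at most doubles the sum of the absolute values. Lemma 2 therefore gives $\|\delta\|=O(D_3/m+D_4/m^2)\mathbf 1_A$, and Lemma 5 gives the first bound.

For the second bound, Lemma 4 shows that $\bar D(T_a)$ is the mean of $\sum_{b\ge a}(p_b/w_a)(d_b-d_a)$ over the continuations of the chain from $T_a$. Hence $G$ is the mean over chains of $\sum_a\Gamma_a$, where
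$$\Gamma_a=\frac{q_ad_a}{m_a-1}\sum_{b\ge a}p_b(d_b-d_a).$$
Condition on the chain, and call a phase fresh or stale according to its first set. The first and last phases contribute zero to $\sum_a\Gamma_a$.

*Stale phases.* Consider any other stale phase, with indices $a,\dots,a'-1$ and $\mu>m$ critical players. We have $d_b-d_a\le1/\mu$, $\frac1{\mu(\mu-1)}\le d_a$ and $w_{a'}/w_a<\mu^{-3}$. Its contribution is at most
$$d_a^2\,w_{a'}\sum_{n=a}^{a'-1}q_n\le d_a^2\,w_{a'}\ln\frac{w_a}{w_{a'}}\le\frac{3\ln\mu}{\mu^3}\,d_a^2w_a\le\frac{3\ln\mu}{\mu^3}\,\mathbb ED^2 .$$
Different phases have different $\mu$, so the total is $O(\ln m/m^2)\,\mathbb ED^2$.

*Fresh phases.* Put
$$Y=\frac{D_3-D}{m(S_2)-1}\,\mathbf 1\{U(\pi)\text{ is fresh}\}.$$
Lemma 4 gives $\Pr[\nu_3=b\mid\nu_2=a]\ge\frac{m-2}{m-1}\,p_b/w_a$ for $b\ge a$. So the fresh phases contribute at most $\frac{m-1}{m-2}\mathbb E[DY]$. If $U(\pi)$ is fresh, then so is $S_2$. The definition of RVS thus gives $\delta_i\ge Y-2D_4/(m-1)^2$ in all cases. Since $Y\le D_4/(m-1)$, the contribution is at most
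$$\mathbb E[D\delta_i]+O(m^{-2})\,\mathbb E[DD_4].$$

Average over the chains. Cauchy–Schwarz and Lemma 5 give $\mathbb E[DD_4]=O(\ln m)\,\mathbb ED^2$, which completes the proof. ∎

*Proof of Theorem 3, the ratio.* For $m\ge5$, equation (1) and Lemmas 3 and 6 give
$$\mathbb E\|\phi^{\mathrm{RVS}}-u\|^2-\mathbb E\|\phi^{\mathcal M}-u\|^2\le2\kappa\big(G-\mathbb E[D\delta_i^{\mathrm{RVS}}]\big)+\mathbb E\|\delta^{\mathrm{RVS}}\|^2\le O\Big(\frac{\ln m}{m^2}\Big)\mathbb ED^2 .$$
By (3), $\mathbb ED^2\le\frac{13}9\mathbb E\|\phi^{\mathcal M}-u\|^2$.

For $2\le m\le4$, a positive $D$ is at least $1/(5m)$, so $\|\phi^{\mathrm{RVS}}-u\|^2\le25\kappa D^2$. Inequality (3) then gives a constant ratio. Such orders occur only when $k\le4$, so the implied constant absorbs them. Averaging over $S$ and $i$ finishes the proof. ∎

### The Lower Bounds

*Proof of Theorem 4.* Take a set $K$ of $k$ players, together with $\ell$ red and $\ell$ blue players. A coalition wins if it contains $K$ and has either

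- at least $k+1$ coloured players, or
- exactly $k$ coloured players, an even number of them red.

Every critical set contains $K$. So the game and its winning subgames are solvable and $k$-wide.

A winning set with $k$ coloured players is minimal. One with at least $k+2$ has critical set $K$. One with exactly $k+1$ has $k+h$ critical players, where $h$ is its number of reds if that number is even, and its number of blues otherwise.

Let $B_0$ be the event that all of $K$ precedes the $(k+2)$nd coloured player. Let $B$ be the event that exactly $k-1$ members of $K$ do. Outside $B_0$ we have $C(\pi)=K$, and outside $B_0\cup B$ we have $D=0$. For fixed $k$ and $\ell\to\infty$, the two events have probabilities of order $\ell^{-k}$ and $\ell^{-(k-1)}$. Choose $\ell$ so large that $\Pr[B_0]\le k^{-4}P$, where $P=\Pr[B]$.

Since $D\le1/k$, we have $\mathrm{XD}^{\mathrm{EVS}}=O(P/k^2)$. The vector $u$ has mean SV and is constant outside $B_0$, so $\mathbb E\|u-\mathrm{SV}\|^2=O(\Pr[B_0])$. Hence
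$$\mathrm{ESD}^{\mathrm{EVS}}=O(P/k^2). \tag{4}$$

On $B$, let $T$ consist of $K$ and the first $k+1$ coloured players. Given $B$ and $T$, the marginal player $i$ is uniform in $K$, the order of $T\setminus\{i\}$ is uniform, and the scan reaches $T$.

(a) For large $k$, Chebyshev's inequality shows that $T$ has $k/4\le h\le3k/4$ with conditional probability at least $1/2$. For such $T$, the scan stops at $T$ with probability $q=(k+h-1)/(2k)\in[1/2,7/8]$, and
$$\bar D(T)=(1-q)\Big(\frac1{k+h}-\frac1{2k}\Big)=\Omega(1/k).$$
When it stops there, $D=\Omega(1/k)$ and $Z=\Omega(1/k^2)$. Thus the average of $G$ over $S$ and $i$ is $\Omega(P/k^3)$. By (1) and Lemma 6, there is an absolute $c_1>0$ such that, for large $k$,
$$\mathrm{XD}^{\mathrm{EVS}}-\mathrm{XD}^{\mathrm{RVS}}\ge\Omega(P/k^3)-O(P\ln k/k^4)\ge c_1P/k^3. \tag{5}$$
Together with (4) and Proposition 1, this proves (a).

(b) Let $\eta>0$ be a small absolute constant. If $\mathrm{XD}^{\mathcal M}>(1+\eta/k^2)\mathrm{XD}^{\mathrm{EVS}}$ on one of the subgames $v_{|T}$, we are done. Suppose not.

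In $v_{|T}$, a positive shortfall occurs only when $S_2$ is minimal winning, and then $Z=0$. So $G=0$, and (1) and Lemma 3 give, in this subgame,
$$\mathbb E\|\delta^{\mathcal M}\|^2\le\mathrm{XD}^{\mathcal M}-\mathrm{XD}^{\mathrm{EVS}}\le O(\eta/k^4).$$
At least a third of the orders of $T$ end in $K$. For a uniform such order $\tau$, with last player $i$, it follows that $\mathbb E|\delta_i^{\mathcal M}(\tau)|=O(\sqrt\eta/k^2)$.

Return to the full game. Given $B$ and $T$, moving $i$ directly behind $T\setminus\{i\}$ produces such a uniform $\tau$. EVS pays her the same in both orders, so I4EA gives $\delta_i^{\mathcal M}(\pi)\le\delta_i^{\mathcal M}(\tau)$. By (1),
$$\mathrm{XD}^{\mathrm{EVS}}-\mathrm{XD}^{\mathcal M}\le\mathbb E[2\kappa D\delta_i^{\mathcal M}]\le O(\sqrt\eta\,P/k^3)+O(P/k^4).$$
For small $\eta$ and large $k$, this is at most $c_1P/(2k^3)$. By (5), $\mathrm{XD}^{\mathcal M}$ then exceeds $\mathrm{XD}^{\mathrm{RVS}}=O(P/k^2)$ by at least $c_1P/(2k^3)$. So (b) holds in the full game with $\mathcal M'=\mathrm{RVS}$. ∎

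## References

Aziz, H.; Guo, Y.; and Sun, Z. 2025. Participation Incentives in Online Cooperative Games. arXiv:2502.19791.

Bailey, M. J. 1997. The Demand Revealing Process: To Distribute the Surplus. *Public Choice* 91.

Cavallo, R. 2006. Optimal Decision-Making with Minimal Waste: Strategyproof Redistribution of VCG Payments. In *AAMAS*.

Ge, Y.; Zhang, Y.; and Zhao, D. 2026. Fair Incentives for Early Arrival in 0-1 Cooperative Games. In *AAAI*. arXiv:2511.11023.

Ge, Y.; Zhang, Y.; Zhao, D.; Tang, Z. G.; Fu, H.; and Lu, P. 2024. Incentives for Early Arrival in Cooperative Games. In *AAMAS*.

Guo, M.; and Conitzer, V. 2009. Worst-Case Optimal Redistribution of VCG Payments in Multi-Unit Auctions. *Games and Economic Behavior* 67.

Lim, T. 2026. Stable Allocations, Unstable Payment Paths: The Shapley Value and Voluntary Coalition Formation. arXiv:2609.20421.

Marshall, A. W.; Olkin, I.; and Arnold, B. C. 2011. *Inequalities: Theory of Majorization and Its Applications*, 2nd edition. Springer.

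Moulin, H. 2009. Almost Budget-Balanced VCG Mechanisms to Assign Multiple Objects. *Journal of Economic Theory* 144.

Shapley, L. S. 1953. A Value for n-Person Games. In *Contributions to the Theory of Games II*.

Zhang, J.; Zhang, Y.; Ge, Y.; Zhao, D.; Fu, H.; Tang, Z. G.; and Lu, P. 2025. Incentives for Early Arrival in Cost Sharing. In *AAMAS*. arXiv:2410.18586.

Zhao, D. 2025. Incentives for Early Arrival. In *AAAI*.
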